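\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\diag}{\operatorname{diag}}
\title{Private Multicolor Discrepancy and Consensus Fairness:\\
A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{D26} on consensus
fair division under pure differential privacy, and of the private
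multicolor discrepancy bound behind it. The proof also saves a
logarithmic factor. With $n$ additive agents, $m$ goods, and a fixed
privacy parameter, we obtain consensus envy-freeness up to
$O(\sqrt n+\log^2m)$ goods, in place of $O(\sqrt n+\log^3m)$, within
the same exponential bound on the running time.

To find a private partial coloring, we label a random signing by its
noisy, rounded row sums and draw a second signing with the same label.
To obtain fairness, we rescale and cap each valuation so that it has a
privately chosen sum, and then call the discrepancy algorithm once, as
a black box.
\end{abstract}

\section{Introduction}
When indivisible goods are shared among agents, some envy may be
unavoidable. It is customary to measure it by the number of goods that
must be deleted from a bundle before the envy disappears. An allocation
is \emph{envy-free up to $c$ goods} (EF$c$) if $c$ deletions always
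suffice. It is \emph{consensus} EF$c$ if they suffice whenever any
agent compares any two bundles.

A fair allocation depends on the valuations, so publishing it can
reveal something about them. \citet{MS25} asked how much fairness is
compatible with differential privacy \citep{DMNS06}. Protecting the
value of any one good to any one agent, they achieved EF$c$ with
$c=O(n\log m/\varepsilon)$. For additive valuations, \citet{D26}
achieved consensus EF$c$ with $c=O(\sqrt n+\log^3m/\varepsilon)$, along
with the same bound for private multicolor discrepancy. We reprove
these two theorems by a simpler argument, for the full range of
parameters and with the slightly better bounds in
Table~\ref{tab:results}.

\paragraph{Multicolor discrepancy.}
The earlier proof samples pairs of signings from a product of smoothed
kernels. Its analysis combines an entropy estimate with a
random-partition argument that controls the normalizing constant when a
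row is added \citep[Lemmas~3--5]{D26}. We use a different sampler,
whose privacy and accuracy both come directly from the Laplace
mechanism (Theorem~\ref{thm:disc}).

\paragraph{Consensus fairness.}
The earlier fairness theorem is not deduced from the discrepancy
theorem. It needs a second sampler that averages over hidden cutoff
ranks at every rounding step, together with contraction and mixture
properties of the kernels \citep[Lemmas~4, 5, and 13--15]{D26}. We
replace this construction by a preprocessing of the input
(Theorem~\ref{thm:fair}).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Discrepancy and number of deletions & Expected time\\
\midrule
\citet[Thms.~2 and 11]{D26}
 & $O\bigl(\sqrt n+\varepsilon^{-1}\log^2m\,\log(nkm/\beta)\bigr)$
 & $m^{O(n)}\operatorname{poly}(n,k)$\\[3pt]
Theorems~\ref{thm:disc} and~\ref{thm:fair}
 & $O\bigl(\sqrt n+\varepsilon^{-1}\log m\,\log(nkm/\beta)\bigr)$
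 & $m^{O(n)}\operatorname{poly}(n,k)$\\
\bottomrule
\end{tabular}
\caption{Guarantees under entry-level $\varepsilon$-DP, for $k$ bundles
and failure probability $\beta$. The abbreviated bounds in the text
take $n$ and $1/\beta$ to be polynomial in $m$.}
\label{tab:results}
\end{table}

\subsection{Technical overview}

\paragraph{Partial colorings by resampling.}
Draw a uniform signing $\sigma$, add Laplace noise $\eta$ to its row
sums, and round the result to a grid. Call this the \emph{label} of the
draw. Then make fresh draws $(\tau,\eta')$ until the same label
reappears, and take $(\sigma-\tau)/2$ as the partial coloring.

The probability of an outcome involves the input only through three
label probabilities, which gives privacy. Although $\eta'$ was selected
by a very unlikely event, it has exactly the same distribution as
$\eta$, by symmetry. The row sums of $\sigma$ and $\tau$ thus differ by
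at most one grid step and two Laplace variables, which gives accuracy.
Finally, there are few likely labels, so the label usually reappears
long before any signing close to $\sigma$ is drawn. Hence many
coordinates are colored.

\paragraph{From discrepancy to fairness.}
To apply a discrepancy bound, we must rescale each valuation and cap
its largest values. The appropriate scale can change drastically when
one utility changes. We therefore specify the \emph{sum} of the capped
vector and let the sum determine the scale. When one utility changes,
all other coordinates move in a common direction. Since the sum is
fixed, their total movement is bounded by a constant. Only $2m+1$ sums
need to be considered, and the exponential mechanism selects a suitable
one.

\subsection{Related work}
The closest work is \citet{D26}, from which we keep the outer structure
of the discrepancy algorithm. The choice of grid width, the rejection
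of pairs that color too few coordinates, the rounding update, and the
privacy budgets in the recursion are taken from that paper. The
recursion itself is due to \citet{DS03}. We prove everything we need
about these steps.

Subtracting two signings with the same rounded row sums is the
partial-coloring method of \citet{Beck81} and \citet{Spe85}. The fact
that resampling from a posterior preserves the joint law is standard.
It is known in statistical physics as the Nishimori identity, and
\citet{JLNRSS20} used it to relate privacy to generalization. In a
similar spirit, \citet{LSS22} control an online partial coloring by a
walk that preserves a known distribution.

Balancing two rows per agent, one for utility and one for a reserve of
valuable goods, is an idea of \citet{MS22}. Rescaling and capping to a
fixed sum is the projection used in dense multiplicative weights
\citep{HW01}. Its small $\ell_1$ sensitivity appears in
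\citet[Lemma~13]{HRRU14}, where it is attributed to \citet{HRU13}; the
first part of Lemma~\ref{lem:cap} repeats their argument. \citet{MM26}
showed that the $\sqrt n$ term in both theorems is necessary already
for nonprivate algorithms.

\section{Preliminaries}\label{sec:prelim}
The public parameters are the numbers $n\ge1$ of agents, $m$ of goods,
and $k$ of bundles, together with $0<\varepsilon\le1$ and
$0<\beta<1/2$. An allocation $A=(A_1,\ldots,A_k)$ partitions
$[m]=\{1,\ldots,m\}$ into possibly empty bundles. We assume $2\le k<m$.
There is nothing to prove for $k=1$, and for $k\ge m$ any fixed
allocation with at most one good per bundle satisfies both theorems.

For a vector $v$ indexed by goods, put $v(S)=\sum_{g\in S}v(g)$. For a
matrix $B$, let $B_T$ consist of its columns in $T$, and let
$\norm B_1=\sum_{i,g}|B_{ig}|$. We write $C$ for universal constants,
not necessarily equal.

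\subsection{Fairness and discrepancy}
The input is a matrix $V$ with rows $v_1,\ldots,v_n$. For
$V\in\mathbb R_{\ge0}^{n\times m}$, an allocation is \emph{consensus
EF$c$} if, for all $i\in[n]$ and $j,\ell\in[k]$, some
$R\subseteq A_\ell$ with $|R|\le c$ satisfies
$v_i(A_\ell\setminus R)\le v_i(A_j)$. For $V\in[0,1]^{n\times m}$, its
\emph{discrepancy} is
\[
 \Disc_k(V,A)=\max_{i,j,\ell}\bigl(v_i(A_\ell)-v_i(A_j)\bigr).
\]

\subsection{Differential privacy}
All our mechanisms have countable output sets. A mechanism $\mathcal M$
is \emph{entry-level $\varepsilon$-DP} if
$\Prob[\mathcal M(V)=o]\le e^\varepsilon\Prob[\mathcal M(V')=o]$ for
every output $o$ whenever $V$ and $V'$ differ in a single entry. As in
\citet{D26}, only the output is observed, and not the running time. We
call $\mathcal M$ \emph{$\varepsilon$-private in $\ell_1$} if
\[
 \Prob[\mathcal M(B)=o]\le
 e^{\varepsilon\norm{B-B'}_1}\,\Prob[\mathcal M(B')=o]
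\]
for all inputs $B,B'$ and outputs $o$. For matrices with entries in
$[0,1]$, this implies entry-level $\varepsilon$-DP. Both properties are
preserved when a fixed function is applied to the output. To analyze a
sequence of adaptive calls, we fix the transcript of their outputs and
multiply the conditional probabilities.

We use one standard selection procedure \citep{MT07}; see
\citet[Theorems~3.10 and~3.11]{DR14}.

\begin{lemma}[Exponential mechanism]\label{lem:em}
Let $\Omega$ be a fixed finite set. Suppose each $s\in\Omega$ has a
loss $\rho(s)$ that moves by at most $\Delta$ when one input entry
changes. Choosing $s$ with probability proportional to
$\exp(-\varepsilon_0\rho(s)/(2\Delta))$ is entry-level
$\varepsilon_0$-DP. With probability at least $1-\beta_0$, the chosen
loss is at most
$\min\rho+(2\Delta/\varepsilon_0)\log(|\Omega|/\beta_0)$.
\end{lemma}

\section{Private multicolor discrepancy}\label{sec:disc}

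\begin{theorem}[Private multicolor discrepancy]\label{thm:disc}
There is an algorithm on inputs $V\in[0,1]^{n\times m}$ that is
$\varepsilon$-private in $\ell_1$, hence entry-level $\varepsilon$-DP,
and with probability at least $1-\beta$ returns an allocation with
\[
 \Disc_k(V,A)\le
 C\left(\sqrt n+\frac{\log m}{\varepsilon}\log\frac{nkm}{\beta}\right).
\]
It takes expected time $m^{O(n)}\operatorname{poly}(n,k)$ in the model
of Appendix~\ref{sec:time}.
\end{theorem}

The new ingredient is the sampler of Section~\ref{sec:partial}. We then
iterate it to round a fractional vector, and apply the rounding
recursively to form $k$ bundles.

\subsection{Sampling partial colorings}\label{sec:partial}
Let $B\in[0,1]^{n\times q}$ with $q\ge1$, and let $0<\lambda\le1/6$.
Define a grid width and a set of short integer vectors by
\[
 w=w(q)=1200\min\left\{\frac n{\sqrt q},\,(nq)^{1/4}\right\},\qquad
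 L=\frac{q^2}{2048\,n},\qquad
 \mathcal U=\{u\in\mathbb Z^n:\norm u_1\le L\}.
\]
A \emph{draw} is a pair $(\sigma,\eta)$, where $\sigma$ is uniform in
$\{-1,1\}^q$ and, independently, $\eta\in\mathbb R^n$ has independent
coordinates with the Laplace density $\frac\lambda2e^{-\lambda|x|}$.
Its \emph{label} is obtained by rounding every coordinate of
$(B\sigma+\eta)/w$ to the nearest integer. Two signings are
\emph{close} if they differ in fewer than $q/4$ coordinates.

\begin{algorithm}[H]
\caption{A partial coloring by resampling}\label{alg:partial}
\begin{algorithmic}[1]
\Require $B\in[0,1]^{n\times q}$ and public $0<\lambda\le1/6$.
\State If $q\le\lambda^{-2}$, \Return a uniform $z\in\{-1,1\}^q$.
\Repeat
 \State Make a draw $(\sigma,\eta)$ and let $U$ be its label.
 \State If $U\in\mathcal U$, make fresh draws $(\tau,\eta')$ until one
  has label $U$.
\Until{$U\in\mathcal U$ and $\sigma,\tau$ are not close}
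\State \Return $z=(\sigma-\tau)/2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Private partial coloring]\label{lem:partial}
Algorithm~\ref{alg:partial} is $6\lambda$-private in $\ell_1$. Its
output $z\in\{-1,0,1\}^q$ has at least $q/4$ nonzero coordinates, and
for every row $i$,
\begin{equation}\label{eq:moment}
 \E\exp\Bigl(\frac\lambda2\bigl(|(Bz)_i|-w\bigr)\Bigr)\le4.
\end{equation}
\end{lemma}

\begin{proof}
The bound on the number of nonzero coordinates holds by construction.
If $q\le\lambda^{-2}$, the output does not depend on $B$, and
$\E e^{\lambda|(Bz)_i|/2}\le2\cosh(\lambda/2)^q
\le2e^{\lambda^2q/8}<4$. Assume from now on that $q>\lambda^{-2}\ge36$.

Consider one pass through the loop, which we call a trial. For the
analysis, let it produce $(\tau,\eta')$ even when $U\notin\mathcal U$.
The output is that of a trial conditioned on \emph{acceptance}, the
event that $U\in\mathcal U$ and $\sigma,\tau$ are not close.

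Let $p(u\mid\sigma)>0$ be the probability of label $u$ given the
signing $\sigma$, and let $p(u)=2^{-q}\sum_\sigma p(u\mid\sigma)$.
Given $U=u$, the pairs $(\sigma,\eta)$ and $(\tau,\eta')$ are
independent, and each is distributed as a draw conditioned on having
label $u$. It follows that $\eta'$ has the same law as $\eta$, and that
the trial produces the triple $(\sigma,u,\tau)$ with probability
\begin{equation}\label{eq:law}
 4^{-q}\,\frac{p(u\mid\sigma)\,p(u\mid\tau)}{p(u)}.
\end{equation}

\emph{Acceptance.}
We show that a trial is accepted with probability at least $1/2$.
Khintchine's inequality gives $\E(B\sigma)_i^8\le105q^4\le(2\sqrt q)^8$,
and $\E\eta_i^8=8!/\lambda^8\le(4\sqrt q)^8$. So $(B\sigma+\eta)_i$ has
$L^8$ norm, and hence also $L^2$ norm, at most $6\sqrt q$. The integer
nearest to $x$ is zero if $|x|<1/2$, and otherwise has absolute value
at most $2|x|$. In both cases its absolute value is at most $|2x|^r$
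for every $r\ge1$. Therefore
\[
 \E|U_i|\le\min_{r\in\{2,8\}}\left(\frac{12\sqrt q}{w}\right)^r
 \le10^{-4}\,\frac{q^2}{n^2},
\]
where we take $r=2$ if $w=1200n/\sqrt q$ and $r=8$ otherwise. By
Markov's inequality,
$\Prob[U\notin\mathcal U]\le\E\norm U_1/L<1/4$.

The set $\mathcal U$ is small: with $a=64n/q$,
\[
 |\mathcal U|\le\sum_{u\in\mathbb Z^n}e^{a(L-\norm u_1)}
 =e^{aL}\left(1+\frac2{e^a-1}\right)^n\le e^{aL+2n/a}=e^{q/16}.
\]
By Hoeffding's inequality, at most an $e^{-q/8}$ fraction of all
signings are close to a given one. Using $p(u\mid\tau)\le1$ in
\eqref{eq:law}, we get
\[
 \Prob[U\in\mathcal U,\ \sigma,\tau\text{ close}]
 \le\sum_{u\in\mathcal U}\sum_\sigma
   \frac{2^{-q}p(u\mid\sigma)}{p(u)}\,e^{-q/8}
 =|\mathcal U|\,e^{-q/8}\le e^{-q/16}<\frac14.
\]
The two causes of rejection thus have total probability below $1/2$.

\emph{Privacy.}
Replace $B$ by $B'$, and put $\delta=\norm{B-B'}_1$. Each vector
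$B\sigma$ moves by at most $\delta$ in $\ell_1$, so the density of
$B\sigma+\eta$ changes pointwise by a factor of at most
$e^{\lambda\delta}$ in either direction. The same then holds for
$p(u\mid\sigma)$, $p(u\mid\tau)$, and $p(u)$. Hence \eqref{eq:law}
changes by a factor of at most $e^{3\lambda\delta}$. So does the
acceptance probability, because the set of accepted triples depends
only on $n$ and $q$. The conditional law of the triple, and with it the
law of $z$, changes by a factor of at most $e^{6\lambda\delta}$.

\emph{Accuracy.}
The two draws have the same label, so
$|(B\sigma+\eta)_i-(B\tau+\eta')_i|\le w$. This gives
$|(Bz)_i|-w\le(|\eta_i|+|\eta_i'|)/2$. Since $\eta_i'$ and $\eta_i$
have the same law, Cauchy--Schwarz yields
\[
 \E e^{\lambda(|\eta_i|+|\eta_i'|)/4}\le\E e^{\lambda|\eta_i|/2}=2.
\]
Conditioning on acceptance at most doubles this expectation, which
proves \eqref{eq:moment}.
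\end{proof}

\subsection{Rounding fractional vectors}
We iterate the sampler as in \citet[Section~3.2]{D26}. The saving of a
logarithm comes from multiplying the bounds \eqref{eq:moment} over all
rounds before passing to a tail estimate.

\begin{proposition}[Private fractional rounding]\label{prop:round}
Let $q\le m$, $x\in[0,1]^q$, $0<\varepsilon_0\le1$, and
$0<\beta_0<1/2$ be public. There is an algorithm on inputs
$B\in[0,1]^{n\times q}$ that is $\varepsilon_0$-private in $\ell_1$ and
returns $y\in\{0,1\}^q$ such that, with probability at least
$1-\beta_0$,
\[
 \norm{B(y-x)}_\infty\le
 C\left(\sqrt n+\frac{\log m}{\varepsilon_0}\log\frac{nm}{\beta_0}\right).
\]
\end{proposition}

\begin{proof}
Put $J=\lfloor\log_{8/7}m\rfloor+1$ and $\lambda=\varepsilon_0/(6J)$,
and start from $y=x$. While $T=\{g:0<y_g<1\}$ is nonempty, perform the
following round. Let $d_g=\min\{y_g,1-y_g\}$ for $g\in T$, and run
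Algorithm~\ref{alg:partial} on $B_T\diag(d)$ to obtain $z$. To the
coordinates of $y$ in $T$, add either $\diag(d)z$ or $-\diag(d)z$,
whichever makes more of them integral, choosing the former in a tie.

Both choices keep $y$ in $[0,1]^q$, and every $g$ with $z_g\ne0$
becomes integral under at least one of them. Each round therefore
removes at least an eighth of $T$, and there are at most $J$ rounds.

\emph{Privacy.}
The earlier outputs of the sampler determine $T$ and $d$, and
$\norm{(B-B')_T\diag(d)}_1\le\norm{B-B'}_1$. By
Lemma~\ref{lem:partial}, the transcript is $6J\lambda$-private in
$\ell_1$. It determines $y$, and $6J\lambda=\varepsilon_0$.

\emph{Accuracy.}
We have
$w(|T|)=1200\sqrt n\,\min\{(n/|T|)^{1/2},(|T|/n)^{1/4}\}$. Summing
separately over the rounds with $|T|\ge n$ and those with $|T|<n$, the
widths total at most
\[
 1200\sqrt n\sum_{j\ge0}\bigl((7/8)^{j/2}+(7/8)^{j/4}\bigr)\le C\sqrt n.
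\]
Fix a row $i$. Let $X_j$ be the value of
$|(B_T\diag(d)z)_i|-w(|T|)$ in round $j$, or zero if that round does
not occur. Then $|(B(y-x))_i|\le C\sqrt n+\sum_{j\le J}X_j$. By
\eqref{eq:moment}, the expectation of $e^{\lambda X_j/2}$ given the
earlier rounds is at most $4$. Thus
$\E\exp(\frac\lambda2\sum_jX_j)\le4^J$, and Markov's inequality shows
that
\[
 \sum_{j\le J}X_j\le\frac2\lambda\log\frac{4^Jn}{\beta_0}
 \le\frac{C\log m}{\varepsilon_0}\log\frac{nm}{\beta_0}
\]
except with probability $\beta_0/n$. A union bound over the rows
finishes the proof.
\end{proof}

\subsection{From two colors to $k$ colors}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
We build a binary tree with root $([m],k)$, in which a node $(T,t)$
stands for a set $T$ to be divided into $t$ bundles. The nodes with
$t=1$ are the final bundles. If $t\ge2$, apply
Proposition~\ref{prop:round} to $V_T$ and the constant vector with
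entries $\lfloor t/2\rfloor/t$, with privacy parameter
$\varepsilon/(4\sqrt t)$ and failure probability $\beta/k$. If $W$ is
the set of goods rounded to one, the children are
$(W,\lfloor t/2\rfloor)$ and $(T\setminus W,\lceil t/2\rceil)$.

Each child has between $t/3$ and $2t/3$ bundles. The internal nodes on
any root-to-leaf path therefore satisfy
\begin{equation}\label{eq:path}
 \sum_{(T,t)}\frac1{\sqrt t}\le\frac1{\sqrt2}\sum_{j\ge0}(2/3)^{j/2}<4.
\end{equation}

\emph{Privacy.}
Fix an outcome of the whole tree. The nodes containing a given good
form a path. By \eqref{eq:path}, the logarithm of the ratio between the
probabilities of this outcome under $V$ and $V'$ is at most
\[
 \sum_{(T,t)}\frac{\varepsilon}{4\sqrt t}\norm{(V-V')_T}_1
 =\sum_{i,g}|V_{ig}-V'_{ig}|\sum_{(T,t):\,g\in T}\frac{\varepsilon}{4\sqrt t}
 \le\varepsilon\norm{V-V'}_1,
\]
where $(T,t)$ ranges over internal nodes.

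\emph{Accuracy.}
Put $E_0=C(\sqrt n+\varepsilon^{-1}\log m\,\log(nkm/\beta))$. There are
$k-1$ internal nodes, so with probability at least $1-\beta$ the
rounding error at every node $(T,t)$ is at most $\sqrt t\,E_0$. The
errors of the two children are negatives of each other. Hence each
child $(T',t')$ satisfies, for every $i$,
\[
 \left|\frac{v_i(T')}{t'}-\frac{v_i(T)}t\right|
 \le\frac{\sqrt t\,E_0}{t'}\le\frac{3E_0}{\sqrt t}.
\]
Summing along a path gives $|v_i(A_j)-v_i([m])/k|\le12E_0$, and so
$\Disc_k(V,A)\le24E_0$. The running time is bounded in
Appendix~\ref{sec:time}.
\end{proof}

\section{Consensus fairness}\label{sec:fair}
Utilities are now arbitrary nonnegative reals. We convert each
valuation into two bounded rows that have small $\ell_1$ sensitivity
and whose balance implies fairness.

\begin{theorem}[Private consensus fairness]\label{thm:fair}
There is an entry-level $\varepsilon$-DP mechanism on inputs
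$V\in\mathbb R_{\ge0}^{n\times m}$ whose output is consensus EF$c$ with
probability at least $1-\beta$, where $c\le\lceil m/k\rceil$ and
\[
 c\le C\left(\sqrt n+\frac{\log m}{\varepsilon}\log\frac{nkm}{\beta}\right).
\]
It takes expected time $m^{O(n)}\operatorname{poly}(n,k)$ in the model
of Appendix~\ref{sec:time}.
\end{theorem}

\subsection{Capping a valuation at a fixed sum}
A \emph{capping map} is a function $\varphi:[0,\infty)\to[0,2]$ of one
of the forms
\[
 \varphi(a)=\min\{\theta a,2\}\quad(\theta\ge0),
 \qquad\text{or}\qquad
 \varphi(a)=\begin{cases}2,&a>0,\\ \gamma,&a=0\end{cases}
 \quad(0\le\gamma\le2).
\]
The second form is needed only to accommodate goods of value zero. Of
any two capping maps, one is pointwise at least the other.

Fix $v\in\mathbb R_{\ge0}^m$. As $\theta$ increases,
$\sum_g\varphi(v(g))$ rises continuously from zero until it reaches
twice the number of positively valued goods. As $\gamma$ increases, it
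continues from there to $2m$. So for each $s\in\{0,1,\ldots,2m\}$, some
capping map $\varphi$ makes this sum equal to $s$. Define
\[
 f^{v,s}(g)=\varphi(v(g))\in[0,2],\qquad
 h^{v,s}(g)=\max\{f^{v,s}(g)-1,\,0\}\in[0,1].
\]
The choice of $\varphi$ does not matter, since comparable vectors with
the same sum are equal. The vector $f^{v,s}$ measures capped utility,
and $h^{v,s}$ is a fractional indicator of the most valuable goods.

\begin{lemma}[Stability of capping]\label{lem:cap}
\emph{(i)} If $v$ and $v'$ differ at one good, then for every $s$,
\[
 \norm{h^{v,s}-h^{v',s}}_1\le\norm{f^{v,s}-f^{v',s}}_1\le4.
\]
\emph{(ii)} For every $v$ and every $r\in[0,m]$, some $s$ satisfies
$|h^{v,s}([m])-r|\le1$.
\end{lemma}

\begin{proof}
(i) The first inequality holds because $a\mapsto\max\{a-1,0\}$ is
$1$-Lipschitz. The coordinates of $f^{v,s}-f^{v',s}$ sum to zero, and
the one at the changed good has absolute value at most $2$. The others
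are all nonnegative or all nonpositive, since the two capping maps are
comparable. Their absolute values therefore sum to at most $2$.

(ii) The vectors $f^{v,s}$ and $f^{v,s+1}$ are comparable, so their
$\ell_1$ distance is one. Thus $h^{v,s}([m])$ goes from $0$ at $s=0$ to
$m$ at $s=2m$ in steps of size at most one.
\end{proof}

\begin{lemma}[From balance to deletions]\label{lem:delete}
Write $f=f^{v,s}$ and $h=h^{v,s}$. Suppose $S,S'\subseteq[m]$ satisfy
$h(S)>0$ and $f(S)-f(S')\le h(S)$. Then $v(S\setminus R)\le v(S')$ for
some $R\subseteq S$ of size $\lceil h(S)\rceil$.
\end{lemma}

\begin{proof}
By the definition of $h$,
\[
 |\{g\in S:f(g)=2\}|\le h(S)\le|\{g\in S:f(g)>1\}|.
\]
We can therefore choose $R\subseteq S$ of size $\lceil h(S)\rceil$ that
contains the first of these sets and is contained in the second. Then
$f(R)\ge|R|\ge h(S)$.

If the capping map has the second form, $R$ contains every positively
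valued good of $S$, and $v(S\setminus R)=0$. Otherwise
$f(g)=\min\{\theta v(g),2\}$, where $\theta>0$ because $h(S)>0$. Since
$f<2$ on $S\setminus R$,
\[
 \theta\,v(S\setminus R)=f(S)-f(R)\le f(S)-h(S)\le f(S')\le\theta\,v(S').
 \qedhere
\]
\end{proof}

\subsection{The allocation algorithm}
Let $E$ be the least integer that is at least both
\[
 1+\frac{16}\varepsilon\log\frac{2n(2m+1)}\beta
\]
and the bound of Theorem~\ref{thm:disc} for $2n$ rows, privacy
parameter $\varepsilon/12$, and failure probability $\beta/2$. This
number is public, and
$E\le C(\sqrt n+\varepsilon^{-1}\log m\,\log(nkm/\beta))$.

\begin{algorithm}[H]
\caption{Consensus fairness from one discrepancy call}\label{alg:fair}
\begin{algorithmic}[1]
\Require $V\in\mathbb R_{\ge0}^{n\times m}$ and public $k,\varepsilon,\beta$.
\State If $\lceil m/k\rceil\le6E$, \Return a fixed allocation with at
 most $\lceil m/k\rceil$ goods per bundle.
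\State For each $i$ independently, choose $s_i\in\{0,\ldots,2m\}$ with
 probability proportional to
 $\exp\bigl(-\frac{\varepsilon}{16}\,|h^{v_i,s_i}([m])-4kE|\bigr)$.
\State Put $f_i=f^{v_i,s_i}$ and $h_i=h^{v_i,s_i}$. Let
 $B\in[0,1]^{2n\times m}$ have the rows $f_i/2$ and $h_i$.
\State \Return the output of Theorem~\ref{thm:disc} on $B$, with
 parameters $\varepsilon/12$ and $\beta/2$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
We show that Algorithm~\ref{alg:fair} achieves
$c=\min\{6E,\lceil m/k\rceil\}$. The fixed allocation ignores $V$, and
it is consensus EF$\lceil m/k\rceil$ because a whole bundle may be
deleted. In the remaining case, $m>6kE$.

\emph{Privacy.}
Change one entry of $v_i$. Among the chosen sums, only the law of $s_i$
is affected. Its loss $|h^{v_i,s}([m])-4kE|$ moves by at most $4$, by
Lemma~\ref{lem:cap}(i). So the tuple $(s_1,\ldots,s_n)$ is
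$\varepsilon/2$-DP by Lemma~\ref{lem:em}. For each fixed tuple,
Lemma~\ref{lem:cap}(i) shows that $B$ moves by at most $2+4=6$ in
$\ell_1$. The conditional probability of any allocation then changes by
a factor of at most $e^{6\varepsilon/12}$. The product of the two
factors is $e^\varepsilon$.

\emph{Fairness.}
As $4kE\le m$, Lemma~\ref{lem:cap}(ii) gives each agent a sum with loss
at most one. Apply Lemma~\ref{lem:em} with $\beta_0=\beta/(2n)$ for
each agent, and then Theorem~\ref{thm:disc}. With probability at least
$1-\beta$,
\[
 |h_i([m])-4kE|\le E\quad\text{for all }i,
 \qquad\text{and}\qquad \Disc_k(B,A)\le E.
\]
On this event, $h_i(A_\ell)$ is within $E$ of the average $h_i([m])/k$,
which is within $E$ of $4E$. Together with the balance of the row
$f_i/2$, this gives
\[
 f_i(A_\ell)-f_i(A_j)\le2E\le h_i(A_\ell)\le6E
 \qquad\text{for all }i,j,\ell.
\]
By Lemma~\ref{lem:delete} with $S=A_\ell$ and $S'=A_j$, the allocation
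is consensus EF$(6E)$. The running time is bounded in
Appendix~\ref{sec:time}.
\end{proof}

\appendix
\section{Sampling and running time}\label{sec:time}
We work in the model of \citet[Appendix~A]{D26}. It charges unit cost
for a uniform or Laplace sample and for each exact real operation:
arithmetic, comparison, floor, square root, logarithm, or exponential.

\paragraph{Discrepancy.}
Making a draw and computing its label takes time $O(nm)$. A trial of
Algorithm~\ref{alg:partial} begins with label $u$ with probability
$p(u)$, and if $u\in\mathcal U$ it then needs $1/p(u)$ further draws on
average. Its expected number of draws is therefore
\[
 1+\sum_{u\in\mathcal U}p(u)\cdot\frac1{p(u)}
 =1+|\mathcal U|\le1+(2L+1)^n\le1+m^{2n}.
\]
Trial $j$ is reached with probability at most $2^{1-j}$ and uses fresh
randomness, so a call makes at most $2(1+m^{2n})$ draws in expectation.
Theorem~\ref{thm:disc} uses $O(k\log m)$ calls, for a total expected
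time of $O(nk\,m^{2n+1}\log m)$.

\paragraph{Consensus fairness.}
The sum $\sum_g\varphi(v(g))$ is linear in $\gamma$ and piecewise
linear in $\theta$, with breakpoints $2/v(g)$ for $v(g)>0$. All the
vectors $f^{v_i,s}$ can thus be computed, and the sums $s_i$ sampled,
in time polynomial in $n$ and $m$. What remains is one call to
Theorem~\ref{thm:disc} with $2n$ rows.

\end{document}
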